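\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\curv}{curv}
\DeclareMathOperator{\gap}{gap}

\title{Provable Limits of Parallelism in Robust Blackbox Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Blackbox Optimization (RBO) maximizes a smooth concave function although a constant fraction of the measurements in every epoch is corrupted. Its error after $T$ epochs is $O(LB/\sqrt T)$ for every value of the smoothness parameter, where $L$ is the Lipschitz constant and $B$ is the diameter of the domain. We show that this guarantee is optimal for all $T$ up to the dimension $d$, even among randomized algorithms that take arbitrarily many measurements per epoch. For every fixed corruption rate $\rho\in(0,1/2)$, the minimax error on a ball is of order $LB/\sqrt T$ for $T\le d$, and is $(LB/\sqrt d)\,e^{-\Theta(T/d)}$ for $T\ge d$. These are the rates of a sequential method with one gradient per step. Without corruption, parallel methods are polynomially faster beyond $\sqrt d$ epochs. We also determine the dependence on $\rho$ for $\sqrt d/\rho^2\le T\le c\rho d$, where the error is $\Theta(\rho LB/\sqrt T)$. The lower bounds use infinitely differentiable functions whose smoothness parameter is exponentially large in $\min(T,d)$, up to a logarithm in the exponent. The upper bounds assume that uncorrupted measurements are exact, and they do not count computation.
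\end{abstract}

\section{Introduction}

Evolutionary strategies attack the problem
\[
\max_{\theta\in\Theta}F(\theta),\qquad \Theta\subset\R^d,
\]
by evaluating $F$ on a batch of points in each epoch. The evaluations run in parallel, so the running time is governed by the number of epochs. Choromanski et al.~\cite{rbo} introduced a model in which a fraction $\rho$ of every batch is arbitrarily corrupted. Their algorithm, RBO, spends $O(d)$ measurements per epoch and recovers one gradient by LP decoding~\cite{dmt}, which works for $\rho$ below $0.239\ldots$ For smooth concave $F$ they bound the error after $T$ epochs by $\frac{13}{2}LB/\sqrt T$. For $\mu$-strongly concave $F$ their bound is $6L^2(1+\log T)/(\mu T)$. Neither bound depends on the smoothness parameter, and neither improves when the batch grows.

One would expect larger batches to help, because they do when $\rho=0$. An unlimited batch then solves the problem in one epoch. Batches of polynomial size give error $O(LBd^{1/4}/T)$~\cite{dbw} and $\widetilde O(LB\sqrt d/T^{3/2})$~\cite{bjlls}, which beat $LB/\sqrt T$ once $T\gg\sqrt d$. Accordingly, the lower bounds for parallel convex optimization~\cite{nem94,dg,bjlls,nsb} restrict the batch size, and in Euclidean geometry the strongest of them gives the rate $LB/\sqrt T$ only for $T=\widetilde O(\sqrt d)$~\cite{bjlls}. The classical lower bounds that reach $T=d$ and beyond concern one query per step~\cite{ny,bgp}. Lower bounds for Byzantine optimization~\cite{aal,shi} do involve corruption, and~\cite{aal} contains a term of order $\rho/\sqrt T$. There the cost of corruption comes from noise or heterogeneity among the honest answers, and neither is present here.

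We show that, in the worst case over the function classes of~\cite{rbo}, any constant corruption rate removes the advantage of parallelism. Theorem~\ref{thm:main} determines the minimax error for all $T$ and $d$, up to $\rho$-dependent constants in the prefactor and the exponent. For $T\le d$, the first bound of~\cite{rbo} is optimal up to a constant and the second up to its logarithm. Beyond $d$ epochs the best possible decay is $e^{-\Theta(T/d)}$. Thus at $T=d$, corruption raises the error from $\widetilde O(LB/d)$ with polynomial batches to $\Omega(LB/\sqrt d)$ with unlimited ones. Theorem~\ref{thm:rho} shows how the advantage returns as $\rho$ decreases: for $\sqrt d/\rho^2\le T\le c\rho d$ the error is $\Theta(\rho LB/\sqrt T)$, with universal constants. Like the bounds of~\cite{rbo}, these statements concern guarantees that are uniform in the smoothness parameter. Our hard instances have a very large one.

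Section~\ref{sec:model} fixes the model, Section~\ref{sec:gates} presents the construction, and Section~\ref{sec:rates} states the rates. The longer proofs are in the Appendix.

\section{A Minimax Perspective on Corrupted Batches}\label{sec:model}

Let $\Theta\subset\R^d$ be the Euclidean ball of diameter $B$ centered at $0$. We consider functions $F:\R^d\to\R$ that are $\mu$-strongly concave, $\lambda$-smooth (that is, $\nabla F$ is $\lambda$-Lipschitz), and $L$-Lipschitz on $\Theta$. The case $\mu=0$ is plain concavity. We assume $\mu B\le L$; the class is empty if $\mu B>2L$. Write $\theta^*$ for a maximizer on $\Theta$ and $F^*=F(\theta^*)$. The letters $c,C$ denote positive universal constants.

An algorithm knows all the parameters and may be randomized. In each of $T\ge1$ epochs it submits a \emph{batch}, which is a finite list of points of $\R^d$, of any length and possibly with repetitions. An adversary who knows $F$ and sees the batch returns the values of $F$, after changing at most a fraction $\rho\in(0,1/2)$ of them. The adversary does not see the algorithm's future coin tosses. Finally the algorithm outputs $\hat\theta\in\Theta$. The minimax error is
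\[
\Err_T=\inf_{\text{algorithm}}\ \sup_{F,\ \text{adversary}}\ \E\big[F^*-F(\hat\theta)\big].
\]
Every sampling distribution, decoder, rule for reusing samples and gradient flow considered in~\cite{rbo} defines an algorithm of this kind.

\subsection{One gradient per epoch}

RBO converts a batch into a gradient. If computation is free, the usual minimum distance argument does this at every rate below $1/2$.

\begin{lemma}\label{lem:probe}
Let $\rho_0\in(0,1/2)$, $k=\lceil (d+1)/(1-2\rho_0)\rceil$, $\theta\in\Theta$ and $\eta>0$. There is a list of $k$ points whose values determine $F(\theta)$ and $\nabla F(\theta)$ to within $\eta$, provided at most $\rho_0k$ of the values are wrong.
\end{lemma}

\begin{proof}
Fix $v_1,\dots,v_k$ in the unit ball such that any $d+1$ of them are affinely independent. Let $y_j$ be the answer at $\theta+\sigma v_j$. Return any $(b,g)$ with $|y_j-b-\sigma\langle g,v_j\rangle|\le\lambda\sigma^2/2$ for at least $(1-\rho_0)k$ indices, or $(0,0)$ if there is none. Under the hypothesis, the pair $(F(\theta),\nabla F(\theta))$ qualifies. At least $d+1$ indices are both uncorrupted and fitted by $(b,g)$, and they satisfy $|b-F(\theta)+\sigma\langle g-\nabla F(\theta),v_j\rangle|\le\lambda\sigma^2$. Hence $|b-F(\theta)|+\sigma\|g-\nabla F(\theta)\|_2\le C_v\lambda\sigma^2$, where $C_v$ depends only on the $v_j$. Take $\sigma$ small.
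\end{proof}

We call this list a \emph{probe} at $\theta$. We always project the returned gradient onto the ball of radius $L$, which does not increase its error. The question is whether an epoch can deliver more than a probe does.

\section{Hiding Progress behind Corrupted Measurements}\label{sec:gates}

In this section we minimize convex functions. For a $C^\infty$ convex function $u$, let $\Lip(u)=\sup\|\nabla u\|_1$, and let $\curv(u)$ be the supremum of the eigenvalues of its Hessian.

Fix an even $C^\infty$ function $\phi$ with $0\le\phi''\le2$ and $\phi(t)=|t|$ for $|t|\ge1$. The \emph{smooth maximum} at scale $\delta$ is
\[
a\vee_\delta b=\frac{a+b}{2}+\frac\delta2\,\phi\Big(\frac{a-b}{\delta}\Big).
\]
Our building block is a function with a dip that can be concealed for $m$ epochs.

\begin{definition}[gate]
Let $0<\gamma\le1/100$ and $r=\gamma/16$. An $(n,m,\gamma,\Lambda)$-\emph{gate} consists of a random secret and a randomized \emph{responder} who knows it. The secret determines a $C^\infty$ convex function $g:\R^n\to\R$ and a point $z\in[-1,1]^n$. We require the following.
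\begin{itemize}
\item[(G1)] $\Lip(g)\le2$, $\curv(g)\le\Lambda$, and $g(x)\ge\|x\|_\infty-3$ for all $x$.
\item[(G2)] $g(x)\le-7\gamma$ whenever $\|x-z\|_\infty\le4r$.
\item[(G3)] The responder receives up to $m$ batches. For each one it either gives up, which ends the interaction, or publishes a \emph{decoy}. A decoy is a $C^\infty$ function $\hat g\ge-2\gamma$ that equals $g$ near every point of the batch, except for at most a fraction $\rho$ of them. For every randomized strategy that chooses the batches from the published decoys, the probability of giving up is at most $1/4$.
\end{itemize}
\end{definition}

\subsection{Removing pieces from a maximum}

Let $\bar x$ be the mean of the coordinates of $x\in\R^n$. The function $\max_i x_i-\bar x$ is nonnegative. Now remove a secret set $S$ of about $\rho n/64$ indices. The function
\begin{equation}\label{eq:rough}
\max_{i\notin S}x_i-\bar x
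\end{equation}
equals $-|S|/n$ at the indicator vector $\mathbf 1_S$. The two functions differ only where the largest coordinate has its index in $S$. For a typical $S$ this affects less than a fraction $\rho$ of a given batch, however large the batch is, so the adversary can pretend that nothing was removed. When a batch does concentrate on $S$, the adversary concedes a few elements of $S$. We will show that $m$ epochs typically force fewer than $m$ concessions.

\subsection{Hiding the ties}

The function~\eqref{eq:rough} is not smooth, and local smoothing as in~\cite{gn} destroys the argument. The gradient of the smoothed function at $x=0$ involves all the remaining pieces, so a single probe reveals $S$. Smooth approximations of a maximum must have points where many pieces are tied. We therefore make these points hard to find. We pass $x$ through $m$ random convex maps, each of which moves the ties at a much finer scale than the previous one. An epoch will uncover only one map.

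Let $m\ge1$ and $n\ge5120m/\rho$ be integers, and put
\[
\gamma=\frac{8m}{n},\qquad \alpha=\frac1{2n},\qquad \delta_t=\gamma\Big(\frac{\rho}{n^7}\Big)^t .
\]
The secret consists of a uniformly random set $S\subset[n]$ of size $80m$ and independent uniform variables $\xi_{t,i}\in[0,1]$, for $t\in[m]$ and $i\in[n]$. Let $P_\delta(u)$ be the average of $u_j\vee_\delta u_l$ over all pairs $j<l$. Define maps of $\R^n$ by
\[
\Phi_t(u)_i=(1-\alpha)u_i+\alpha\big[(1-\xi_{t,i})P_{\delta_t}(u)+\xi_{t,i}P_{8\delta_t}(u)\big],
\qquad \Psi_t=\Phi_t\circ\dots\circ\Phi_1,
\]
with $\Psi_0$ the identity. For $K\subsetneq[n]$, let $M_K(u)$ be the result of combining the $u_i$ with $i\notin K$ by $\vee_{\delta_{m+1}}$, from left to right. Finally, let
\begin{equation}\label{eq:gate}
w(x)=\frac{\log\sum_{i}\big((2n)^{x_i}+(2n)^{-x_i}\big)}{\log(2n)}-3,
\qquad
g_{K,\xi}(x)=w(x)\vee_\gamma\big(M_K(\Psi_m(x))-\bar x\big).
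\end{equation}
The gate has $g=g_{S,\xi}$ and $z=\mathbf 1_S$.

\begin{lemma}\label{lem:gate}
For $m\ge1$ and $n\ge5120m/\rho$, this construction has a responder that makes it an $(n,m,8m/n,n^{19m})$-gate. There is also a $(1,1,\rho/100,1600/\rho)$-gate.
\end{lemma}

\subsection{Nesting gates}

To go beyond $m$ epochs we place a shrunken copy of the problem inside the dip, as in the classical argument of Nemirovski and Yudin~\cite{ny}. The copies are scaled quadratically, so the bounds on the Hessian do not depend on their number.

\begin{lemma}\label{lem:nest}
Suppose an $(n,m,\gamma,\Lambda)$-gate exists, and let $r=\gamma/16$ and $\tau=r/n$. For every $T$ there are a random function $f(x)=h(x)+\frac\tau2\|x\|_2^2$ on $\R^n$ and an adversary with the following properties.
\begin{itemize}
\item[(a)] The function $h$ is $C^\infty$ and convex, with $\Lip(h)\le2$ and $\curv(h)\le\Lambda+16/\gamma$. The minimizer of $f$ lies in $[-4,4]^n$.
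\item[(b)] The adversary answers each batch according to a function that equals $f$ near every point of the batch, except for at most a fraction $\rho$ of them.
\item[(c)] For every algorithm with $T$ epochs, with probability at least $1/2$ the output $\hat x$ satisfies
\[
f(\hat x)-\min f\ge2\gamma r^{4\lfloor T/m\rfloor}.
\]
If $T<m$, then a single gate is used, and on this event $f(\hat x)-f(z)\ge2\gamma$.
\end{itemize}
\end{lemma}

\section{Provably Optimal Convergence Rates}\label{sec:rates}

Put
\[
\bar T=\min\{T,d\},\qquad
\Delta=\min\Big\{\frac{LB}{\sqrt{\bar T}},\ \frac{L^2}{\mu\bar T}\Big\},\qquad
\lambda_0=\Big(\frac{\bar T}{\rho}\Big)^{C\bar T}\frac LB .
\]
The second term in $\Delta$ is infinite when $\mu=0$.

\begin{theorem}\label{thm:main}
Let $d,T\ge1$, $\rho\in(0,1/2)$ and $0\le\mu\le L/B$. If $\lambda\ge\lambda_0$, then
\[
\rho^{\,C(1+T/(\rho d))}\,\Delta\ \le\ \Err_T\ \le\ C\,e^{-T/(4d)}\,\Delta .
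\]
The upper bound holds for every $\lambda$. It is attained by a deterministic algorithm with $\lceil(d+1)/(1-2\rho)\rceil$ measurements per epoch.
\end{theorem}

The new part is the lower bound. The upper bound runs classical sequential methods on probes. Note that $\lambda_0$ stops growing at $T=d$. So for fixed $\rho$ there is a single class of smooth, strongly concave functions on $\R^d$ for which accuracy $\varepsilon\to0$ costs $\Theta(d\log(1/\varepsilon))$ epochs, even with unlimited batches.

The next result identifies the role of $\rho$.

\begin{theorem}\label{thm:rho}
Let $\mu=0$ and $\rho\in(0,1/2)$. For every $d$, $T$ and $\lambda$, batches of size $O(d/\rho^2)$ suffice to obtain
\[
\Err_T\le C\,LB\Big(\frac{\rho}{\sqrt T}+\frac{d^{1/4}}{T}\Big).
\]
If $T+1\le\rho d/5120$ and $\lambda\ge\lambda_0$, then $\Err_T\ge c\rho LB/\sqrt T$. If in addition $T\ge\sqrt d/\rho^2$, then $\Err_T=\Theta(\rho LB/\sqrt T)$.
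\end{theorem}

The algorithm alternates a large batch of probes with a random audit of about $1/(4\rho)$ of them. The audit is too small for the adversary to spoil any of its probes. It removes the bias of the large batch and leaves a variance of order $\rho^2L^2$. This is the classical control variate estimator. Random checks have also been used against Byzantine workers~\cite{gv}.

By Lemma~\ref{lem:nest}(b), both lower bounds remain true if an honest measurement returns all derivatives of $F$. The theorems of~\cite{rbo} leave the base value $F(\theta_t)$ uncorrupted, and our lower bounds cover this variant with $\rho/2$ in place of $\rho$. Indeed, pad a batch of $k$ points with $k$ copies of the base point and use the adversary for rate $\rho/2$. It changes at most $\rho k<k$ values and gives equal answers at equal points, so the base value is correct.

\section{Conclusion}

At a constant corruption rate below $1/2$, and for guarantees that are uniform in the smoothness parameter, the strategy of RBO is the right one: recovering one gradient per epoch attains the minimax rate. Two questions remain open. The first is the smallest $\lambda$ for which our lower bounds hold. Some growth with $T$ is necessary, since accelerated gradient ascent on probes has error $O(\lambda B^2/T^2)$. The second is the dependence of the exponent in Theorem~\ref{thm:main} on $\rho$.

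\section{Appendix}

\subsection{Properties of the smooth maximum}

We have $|\phi'|\le1$ and $|t|\le\phi(t)\le\max\{|t|,1\}$. Also $\phi\ge\phi(0)\ge1-\int_0^1\min\{2t,1\}\,dt=1/4$. These give the following facts.
\begin{itemize}
\item[(S1)] $\max\{a,b\}\le a\vee_\delta b\le\max\{a,b\}+\delta/2$, with equality on the left if $|a-b|\ge\delta$. Adding a number to both arguments adds it to the result.
\item[(S2)] $0\le(a\vee_{8\delta}b)-(a\vee_\delta b)\le4\delta$, and the difference is at least $\delta/2$ if $|a-b|\le\delta$.
\item[(S3)] Let $u,v$ be $C^\infty$ and convex with $\Lip(u),\Lip(v)\le2$. At each point, the gradient of $u\vee_\delta v$ is a convex combination of $\nabla u$ and $\nabla v$. Its Hessian is the same combination of their Hessians, plus a matrix between $0$ and $(16/\delta)I$.
\end{itemize}
In (S2), nonnegativity holds because $\partial_\delta[\delta\phi(t/\delta)]=\phi(s)-s\phi'(s)\ge0$ with $s=t/\delta$. For $|a-b|\le\delta$ the difference is at least $4\delta\cdot\frac14-\frac\delta2$. In (S3), the extra matrix is $\frac{\phi''}{2\delta}(\nabla u-\nabla v)(\nabla u-\nabla v)^\top$.

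\subsection{Proof of Lemma~\ref{lem:gate}}

Write $\gap(u)=\min_{i\ne j}|u_i-u_j|$. We first show that each map breaks ties, and that a broken tie stays broken.

\begin{lemma}\label{lem:ties}
Let $t\in[m]$.
\begin{itemize}
\item[(a)] For every fixed $u$, the probability over $\xi_t$ that $\gap(\Phi_t(u))\le n\delta_{t+1}$ is at most $2\rho/n$.
\item[(b)] Suppose $\gap(\Psi_t(x))>n\delta_{t+1}$. Then $\Psi_m(x)$ does not depend on $\xi_{t+1},\dots,\xi_m$, and its coordinates are in the same order as those of $\Psi_t(x)$. Moreover $M_K(\Psi_m(x))=\max_{i\notin K}\Psi_m(x)_i$ for every $K$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D_t=P_{8\delta_t}-P_{\delta_t}$, so that $0\le D_t\le4\delta_t$ by (S2). We have
\begin{equation}\label{eq:diff}
\Phi_t(u)_i-\Phi_t(u)_j=(1-\alpha)(u_i-u_j)+\alpha(\xi_{t,i}-\xi_{t,j})D_t(u).
\end{equation}

(a) If $\gap(u)>\delta_t$, then~\eqref{eq:diff} gives $\gap(\Phi_t(u))\ge(1-5\alpha)\delta_t>n\delta_{t+1}$. Otherwise some pair contributes at least $\delta_t/2$ to the average defining $D_t$, so $D_t(u)\ge\delta_t/n^2$. Given $\xi_{t,j}$, the difference~\eqref{eq:diff} is then uniform on an interval of length at least $\delta_t/(2n^3)$. It lies in $[-n\delta_{t+1},n\delta_{t+1}]$ with probability at most $4n^4\delta_{t+1}/\delta_t=4\rho/n^3$. Sum over the at most $n^2/2$ pairs.

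(b) Let $t<m$ and $\gap(u)>n\delta_{t+1}\ge8\delta_{t+1}$. Then $D_{t+1}(u)=0$ by (S1). So $\Phi_{t+1}(u)$ does not depend on $\xi_{t+1}$, has the same order as $u$, and has gap $(1-\alpha)\gap(u)>n\delta_{t+2}$. Induction gives the first two claims, and also $\gap(\Psi_m(x))>n\delta_{m+1}$.

Now consider the evaluation of $M_K(\Psi_m(x))$. Before the largest coordinate outside $K$ is reached, the running value is below it by at least $n\delta_{m+1}-n\delta_{m+1}/2\ge\delta_{m+1}$. From then on the running value equals that coordinate, by (S1).
\end{proof}

\paragraph{Property (G1).}
Each coordinate of $\Psi_t$ is a convex combination of coordinates of $\Psi_{t-1}$ and of their pairwise smooth maxima. By (S3) and induction it is convex, with $\Lip\le1$ and $\curv\le\sum_{s\le t}16/\delta_s$. Applying $M_K$ keeps convexity and $\Lip\le1$, and adds at most $16n/\delta_{m+1}$ to the curvature. The function $w$ is convex and satisfies
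\[
\|x\|_\infty-3\le w(x)\le\|x\|_\infty-2,\qquad\Lip(w)\le1,\qquad\curv(w)\le\log(2n).
\]
Hence every $g_{K,\xi}$ is $C^\infty$, convex and at least $\|x\|_\infty-3$, with $\Lip\le2$. Its curvature is at most $50n/\delta_{m+1}\le n^{8m+11}\le n^{19m}$, because $50$, $1/\gamma$ and $1/\rho$ are all at most $n$.

\paragraph{Property (G2).}
Let $\|x\|_\infty\le4$. The map $\Phi_t$ does not decrease the smallest coordinate, and it increases the largest by at most $4\alpha\delta_t$. So all coordinates of all $\Psi_t(x)$ lie in $[-4,5]$, and each map moves a coordinate by at most $10\alpha$. Therefore
\begin{equation}\label{eq:move}
\|\Psi_m(x)-x\|_\infty\le10\alpha m\le\gamma\qquad\text{for }\|x\|_\infty\le4 .
\end{equation}
If $\|x-\mathbf 1_S\|_\infty\le4r=\gamma/4$, then $\max_{i\notin S}x_i\le\gamma/4$ and $\bar x\ge10\gamma-\gamma/4$. By~\eqref{eq:move} and $n\delta_{m+1}\le\gamma$, we get $M_S(\Psi_m(x))-\bar x\le-8\gamma$. Also $w(x)\le-1+\gamma/4\le-8\gamma$. Thus $g(x)\le-7\gamma$.

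\paragraph{The responder.}
It keeps a set $K\subset S$, initially empty. Consider the $t$-th batch. The \emph{leader} of a point $x$ is the least index $i\notin K$ that maximizes $\Psi_t(x)_i$ among indices outside $K$. Let $\nu_K$ be the distribution of the leader of a uniformly random entry of the batch. Call $x$ \emph{tied} if $\gap(\Psi_t(x))\le n\delta_{t+1}$. The responder acts as follows.
\begin{enumerate}
\item While $\nu_K(S)>\rho/2$, draw $i$ from $\nu_K$ conditioned on $i\in S$, add $i$ to $K$, and recompute $\nu_K$. Give up as soon as $|K|=m$.
\item Give up if more than a fraction $\rho/2$ of the batch is tied.
\item Publish $\hat g=g_{K,\xi'}$, where $\xi'=(\xi_1,\dots,\xi_t,0,\dots,0)$.
\end{enumerate}

We check that $\hat g$ is a decoy. For $\|x\|_\infty\le4$ we have $\bar x\le\max_{i\notin K}x_i+8|K|/n$, and $8|K|/n\le\gamma$. Together with~\eqref{eq:move}, which also holds for $\xi'$, this gives $\hat g(x)\ge-2\gamma$. For $\|x\|_\infty>4$ we have $\hat g(x)\ge w(x)\ge1$.

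Except for at most a fraction $\rho$ of the batch, each point is untied and has a leader $i\notin S$. Near such a point, all points are untied and have the same leader. By Lemma~\ref{lem:ties}(b), $\Psi_m$ is the same there for $\xi$ and for $\xi'$. Since $K\subset S$, both $M_K\circ\Psi_m$ and $M_S\circ\Psi_m$ equal its $i$-th coordinate. So $\hat g=g$ near the point.

\paragraph{Giving up in step 2.}
The $t$-th batch and the map $\Psi_{t-1}$ are independent of $\xi_t$. By Lemma~\ref{lem:ties}(a), the expected tied fraction is at most $2\rho/n$, whatever the size of the batch. By Markov's inequality and a union bound over $t$, the responder gives up in step 2 with probability at most $4m/n\le1/8$.

\paragraph{Giving up in step 1.}
Fix $\xi$ and the coins of the strategy. Record the run as a word: write $i$ when $i$ is added to $K$, and write $\#$ when a decoy is published. A prefix of the word determines $K$ and all decoys published so far. It therefore determines the current batch and $\nu_K$, with no further reference to $S$.

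Let $\mathcal W$ be the set of words that occur, for some $S$, as a run that gives up in step 1. A word $W\in\mathcal W$ has $m$ distinct indices, ends in an index, and has at most $m-1$ symbols $\#$. Let $\pi(W)$ be the product, over its indices $i$, of the value of $\nu_K(i)$ when $i$ was drawn. For a fixed placement of the symbols $\#$, the numbers $\pi(W)$ sum to at most $1$, as one sees by summing over the indices from last to first. There are at most $4^m$ placements, so $\sum_{W\in\mathcal W}\pi(W)\le4^m$.

Given $S$, the word $W$ has probability zero unless all its indices lie in $S$. If they do, its probability is at most $(2/\rho)^m\pi(W)$, because each draw is conditioned on an event of probability more than $\rho/2$. A fixed set of $m$ indices lies in $S$ with probability at most $(80m/n)^m\le(\rho/64)^m$. The probability of giving up in step 1 is therefore at most
\[
\Big(\frac{\rho}{64}\Big)^m\Big(\frac2\rho\Big)^m4^m=8^{-m}\le\frac18 .
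\]
This proves (G3).

\paragraph{The one-dimensional gate.}
Let $\gamma=\rho/100$, take $z$ uniform in $[-1,1]$, and put
\[
g(x)=\big((x-z)\vee_\gamma(z-x)\big)-8\gamma .
\]
Properties (G1) and (G2) follow from (S1) and (S3), with $\Lambda=16/\gamma$. The function $\hat g=g\vee_\gamma(-2\gamma)$ is at least $-2\gamma$, and equals $g$ where $|x-z|>7\gamma$. The responder publishes it unless more than a fraction $\rho$ of the batch lies within $7\gamma$ of $z$. The expected fraction is at most $7\gamma$, so it gives up with probability at most $7/100$. \qed

\subsection{Proof of Lemma~\ref{lem:nest}}

Let $N=2\lfloor T/m\rfloor+1$, and take independent gates $(g_s,z_s)$ for $s\in[N]$. With $q(x)=\frac\tau2\|x\|_2^2$, define $f_{N+1}=q$ and
\begin{equation}\label{eq:rec}
f_s(x)=\big(g_s(x)+q(x)\big)\vee_\gamma\Big(r^2f_{s+1}\Big(\frac{x-z_s}{r}\Big)-5\gamma\Big).
\end{equation}
We take $f=f_1$.

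\paragraph{Part (a).}
Put $h_s=f_s-q$. By (S1), $h_s=g_s\vee_\gamma J_s$, where
\[
J_s(x)=r^2h_{s+1}\Big(\frac{x-z_s}{r}\Big)-\tau\langle x,z_s\rangle+\frac\tau2\|z_s\|_2^2-5\gamma .
\]
We show by downward induction that $h_s$ is $C^\infty$ and convex, with $\Lip(h_s)\le2$ and $|h_s(0)|\le2$. This is clear for $h_{N+1}=0$. If it holds for $s+1$, then $J_s$ is convex, $\Lip(J_s)\le3r$, and
\begin{equation}\label{eq:J}
|J_s(x)+5\gamma|\le2r^2+2r(\|x\|_\infty+1)+r\|x\|_\infty+\frac r2\le3r(\|x\|_\infty+1).
\end{equation}
In particular $-6\gamma<J_s<-4\gamma$ on $[-4,4]^n$. Also $g_s(0)\le g_s(z_s)+2\le2-7\gamma$. Now (S1) and (S3) complete the induction.

We need two local facts.
\begin{itemize}
\item[(N1)] If $g_s(x)\ge-2\gamma$, and in particular if $\|x\|_\infty\ge4$, then $h_s=g_s$ near $x$.
\item[(N2)] If $\|x-z_s\|_\infty\le4r$, then $h_s=J_s$ near $x$.
\end{itemize}
For (N1) with $\|x\|_\infty\le4$, we have $g_s(x)-J_s(x)>2\gamma$. For $\|x\|_\infty\ge4$, we have $g_s(x)\ge(\|x\|_\infty+1)/5\ge J_s(x)+5\gamma$ by (G1) and~\eqref{eq:J}. For (N2), we have $J_s(x)>-6\gamma\ge g_s(x)+\gamma$ by (G2).

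On the cube in (N2), the Hessian of $h_s$ equals that of $h_{s+1}$ at the rescaled point. Off that cube, the rescaled point lies outside $[-4,4]^n$, where $h_{s+1}$ equals $g_{s+1}$ (or $0$ if $s=N$). There the Hessian of $J_s$ is at most $\Lambda I$, so by (S3) that of $h_s$ is at most $(\Lambda+16/\gamma)I$. Induction gives $\curv(h_s)\le\Lambda+16/\gamma$ for all $s$.

By (N2),
\begin{equation}\label{eq:dip}
f_s(z_s)=r^2h_{s+1}(0)-5\gamma\le-4\gamma .
\end{equation}
Since $f_s\ge g_s\ge1$ outside $[-4,4]^n$, the minimizer of $f_s$ lies in this cube. The same is true of $f_{N+1}$. This proves (a).

\paragraph{Part (b).}
For a point $x$, put $x^{(1)}=x$ and $x^{(s+1)}=(x^{(s)}-z_s)/r$. The adversary keeps a current stage $s$, initially $1$. It maps each batch by $x\mapsto x^{(s)}$ and hands it to the $s$-th responder. If that responder has already served $m$ batches, or if it gives up, the adversary moves to stage $s+1$ and tries the same batch again. Past stage $N$ it answers truthfully.

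When the responder publishes $\hat g$, the adversary answers according to the function obtained from~\eqref{eq:rec} by replacing $f_s$ with $\hat g+q$. If $\hat g=g_s$ near $x^{(s)}$, then $g_s(x^{(s)})\ge-2\gamma$, and (N1) gives $f_s=\hat g+q$ near $x^{(s)}$. The answering function then equals $f$ near $x$. This proves (b).

\paragraph{Part (c).}
Treat $\hat x$ as a $(T+1)$-st batch with one point. Condition on the algorithm's coins and on the secrets and coins of the gates before stage $s$. These determine whether stage $s$ is reached, and they are independent of gate $s$. During stage $s$, the answers depend on gate $s$ only through its decoys. So (G3) applies, and each responder gives up with probability at most $1/4$.

At most $\lfloor T/m\rfloor$ stages are left because they have served $m$ batches. If all $N$ stages are left, then more than $N/2$ responders gave up. By Markov's inequality this has probability at most $1/2$. Otherwise some stage $s\le N$ serves the last batch. That batch has one point and $\rho<1$, so $g_s(\hat x^{(s)})=\hat g(\hat x^{(s)})\ge-2\gamma$. By~\eqref{eq:dip} and $f_s\ge g_s$,
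\begin{equation}\label{eq:last}
f_s(\hat x^{(s)})-f_s(z_s)\ge2\gamma .
\end{equation}

For every $j\le N$, the function $f_j$ is at least the second argument in~\eqref{eq:rec}. By (N2), it equals that argument at the point corresponding to the minimizer of $f_{j+1}$. Hence
\[
f_j(x^{(j)})-\min f_j\ \ge\ r^2\big(f_{j+1}(x^{(j+1)})-\min f_{j+1}\big).
\]
With~\eqref{eq:last}, this gives $f(\hat x)-\min f\ge2\gamma r^{2(N-1)}$, as claimed. If $T<m$, then $N=s=1$, and~\eqref{eq:last} is the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Lower bound.}
If $\rho d\ge5120$, use the first gate of Lemma~\ref{lem:gate} with
\[
m=\min\{T+1,\lfloor\rho d/5120\rfloor\},\qquad n=\lceil5120m/\rho\rceil .
\]
Otherwise use the one-dimensional gate. In both cases
\begin{equation}\label{eq:par}
n\le\min\{d,\,C\bar T/\rho\},\qquad m\le2\bar T,\qquad\gamma\ge\rho/1280,\qquad\lfloor T/m\rfloor\le CT/(\rho d).
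\end{equation}
Take $f$ and $h$ from Lemma~\ref{lem:nest}, and write $\theta=(\theta',\theta'')\in\R^n\times\R^{d-n}$. For a scale $\ell>0$ define
\begin{equation}\label{eq:F}
-F(\theta)=\frac{L\ell}{4}\,h\Big(\frac{\theta'}{\ell}\Big)+\frac{L\tau}{8\ell}\|\theta\|_2^2
=\frac{L\ell}{4}\,f\Big(\frac{\theta'}{\ell}\Big)+\frac{L\tau}{8\ell}\|\theta''\|_2^2 .
\end{equation}
Then $F$ is strongly concave with parameter $L\tau/(4\ell)$. On $\Theta$ its gradient has norm at most $L/2+L\tau B/(8\ell)$, so it is $L$-Lipschitz there if $\ell\ge\tau B/4$. Choose
\[
\ell=\min\Big\{\frac{B}{8\sqrt n},\ \frac{L\tau}{4\mu}\Big\}.
\]
Both terms are at least $\tau B/4$, since $\mu B\le L$. The second term makes $F$ $\mu$-strongly concave, and the first places its global maximizer in $\Theta$. Moreover $L/(4\ell)\le(n/r)L/B$. By~\eqref{eq:par}, the smoothness parameter of $F$ is therefore at most
\[
\frac{L}{4\ell}\Big(\Lambda+\frac{16}{\gamma}+\tau\Big)\le\lambda_0 .
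\]

Through~\eqref{eq:F}, an algorithm for $F$ is an algorithm for $f$, and the adversary for $f$ is an adversary for $F$. By Lemma~\ref{lem:nest}(c), the expected error is at least
\[
\frac{L\ell}{4}\,\gamma\,r^{4\lfloor T/m\rfloor}
\ \ge\ \frac{\gamma r}{32}\,r^{4\lfloor T/m\rfloor}\min\Big\{\frac{LB}{\sqrt n},\frac{L^2}{\mu n}\Big\}
\ \ge\ \rho^{\,C(1+T/(\rho d))}\Delta .
\]
The last step uses~\eqref{eq:par}, and absorbs constants into powers of $\rho<1/2$. This expectation includes the secrets, so the bound holds for some fixed choice of them.

\paragraph{Upper bound.}
We use one probe per epoch, with $\rho_0=\rho$ and $\eta$ as small as needed. A probe at $y\in\Theta$ returns a vector $g$ with
\begin{equation}\label{eq:sub}
\|g\|_2\le L,\qquad\langle g,\theta^*-y\rangle\ge F^*-F(y)+\frac\mu2\|\theta^*-y\|_2^2-\eta B .
\end{equation}
With exact gradients, projected gradient ascent with averaging has error at most $LB/\sqrt t$ after $t$ steps, and at most $2L^2/(\mu(t+1))$ with the step sizes for strong concavity \cite[Theorems 3.2 and 3.9]{bubeck}. Those proofs use the gradients only through~\eqref{eq:sub}, so probes add $\eta B$ to the bounds. Thus $\bar T$ epochs give error at most $3\Delta$. This settles the case $T\le3d$.

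Let $T>3d$. Within $d$ epochs we can find $\theta_0$ and $R$ with $\|\theta_0-\theta^*\|_2\le R$ and $LR/\sqrt d\le3\Delta$. If $\Delta=LB/\sqrt d$, take $\theta_0=0$ and $R=B$. Otherwise take the point found above and $R=\sqrt{6\Delta/\mu}$, using strong concavity.

In the remaining $N=T-d$ epochs we run the center of gravity method for the Gaussian measure $\Gamma=\mathcal N(\theta_0,s^2I)$, where $s=R/\sqrt d$. The constraint is handled as in~\cite{co}. Let $Q_0=\R^d$. At step $t$, let $x_t$ be the centroid of $\Gamma$ restricted to $Q_{t-1}$, and let $y_t$ be its projection onto $\Theta$. Let $u_t$ be the unit vector in the direction $x_t-y_t$, or $0$ if $x_t=y_t$. Probe at $y_t$ to obtain $g_t$, and set
\[
v_t=g_t-Lu_t,\qquad Q_t=Q_{t-1}\cap\{x:\langle v_t,x-x_t\rangle\ge0\}.
\]
Output the $y_t$ with the largest estimated value.

Put $\varepsilon=\min_t(F^*-F(y_t))-\eta B$. The error is at most $\varepsilon+\eta B+2\eta$, so we may assume $\varepsilon>0$. Since $\|g_t\|_2\le L$ and $\langle u_t,\theta^*-y_t\rangle\le0$,
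\[
\langle v_t,\theta^*-x_t\rangle\ge\langle g_t,\theta^*-y_t\rangle\ge\varepsilon .
\]
Hence every $v_t$ is nonzero, and $Q_N$ contains $\theta^*+D$, where $D=\{x:|\langle v_t,x\rangle|\le\varepsilon\text{ for all }t\}$. The set $D$ is an intersection of $N$ symmetric slabs of half-width at least $\varepsilon/(2L)$.

We use two classical results. A halfspace containing the centroid of a log-concave probability measure has measure at least $1/e$~\cite{lv}. The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures~\cite{sidak}. With $s'=\min\{s,\varepsilon/(6L)\}$, they give the two outer inequalities in
\[
(1-1/e)^N\ge\Gamma(\theta^*+D)\ge e^{-d/2}\,\mathcal N(0,s^2I)(D)
\ge e^{-d/2}\Big(\frac{s'}s\Big)^d\mathcal N(0,s'^2I)(D)
\ge e^{-d/2}\Big(\frac{s'}s\Big)^d\,0.99^N .
\]
The second inequality follows by averaging the density over $\theta^*\pm x$ for $x\in D$. The third is a pointwise comparison of densities. So $s'/s\le e^{1/2-0.44N/d}$, which is less than $1$ because $N\ge2d$. Therefore $s'=\varepsilon/(6L)$. Since $N\ge2T/3$ and $Ls\le3\Delta$, we obtain $\varepsilon\le30\Delta e^{-T/(4d)}$. \qed

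\subsection{Proof of Theorem~\ref{thm:rho}}

\paragraph{Lower bound.}
Use the first gate with $m=T+1$ and $n=\lceil5120m/\rho\rceil\le d$. Define $F$ by~\eqref{eq:F}, now with $\ell=B/(2\sqrt{80m})$. Since $\ell\ge\tau B/4$, the function is $L$-Lipschitz on $\Theta$ and $\lambda_0$-smooth, as before. The point $(\ell\mathbf 1_S,0)$ lies in $\Theta$. By the last assertion of Lemma~\ref{lem:nest}(c), the expected error is at least $L\ell\gamma/4\ge c\rho LB/\sqrt T$.

\paragraph{Upper bound.}
We use the accelerated stochastic method of Lan~\cite{lan}. We include its short analysis, because our estimates are slightly biased and depend on the past.

\begin{lemma}\label{lem:lan}
Let $\psi$ be convex and $\beta$-smooth on a compact convex set of diameter at most $B$. Suppose that at any point of the set we can obtain a gradient estimate whose error $e$ satisfies $\|\E e\|_2\le\eta$ and $\E\|e\|_2^2\le v^2$, conditionally on the past. Then $N$ estimates suffice to minimize $\psi$ with expected error at most $4\beta B^2/N^2+3vB/\sqrt N+\eta B$.
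\end{lemma}

\begin{proof}
Let $A_t=t(t+1)/2$ and $\kappa=\min\{1/(4\beta),B/(vN^{3/2})\}$, and let $\Pi$ be the projection onto the set. Start at any $x_0=z_0$ in the set, and put
\[
y_t=\frac{A_{t-1}x_{t-1}+tz_{t-1}}{A_t},\qquad
z_t=\Pi\big(z_{t-1}-\kappa t(\nabla\psi(y_t)+e_t)\big),\qquad
x_t=\frac{A_{t-1}x_{t-1}+tz_t}{A_t}.
\]
Let $u$ be a minimizer and $b_t=\|z_t-z_{t-1}\|_2^2$. The following three inequalities come from smoothness and convexity, from the projection, and from Young's inequality, respectively:
\begin{align*}
A_t\psi(x_t)&\le A_{t-1}\psi(x_{t-1})+t\psi(u)+t\langle\nabla\psi(y_t),z_t-u\rangle+\beta b_t,\\
t\langle\nabla\psi(y_t)+e_t,z_t-u\rangle&\le\big(\|z_{t-1}-u\|_2^2-\|z_t-u\|_2^2-b_t\big)/(2\kappa),\\
-t\langle e_t,z_t-u\rangle&\le-t\langle e_t,z_{t-1}-u\rangle+\kappa t^2\|e_t\|_2^2+b_t/(4\kappa).
\end{align*}
When they are added, $b_t$ has a nonpositive coefficient. Summing over $t$ and taking expectations gives
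\[
A_N\,\E[\psi(x_N)-\psi(u)]\le B^2/(2\kappa)+\kappa N^3v^2+A_N\eta B .
\]
Divide by $A_N\ge N^2/2$ and substitute $\kappa$.
\end{proof}

If $\rho>1/4$, the theorem follows from gradient ascent on probes. If $T<16d^{1/4}$, it follows from the trivial bound $LB$. In the remaining case put $N=\lfloor T/2\rfloor$ and $a=Bd^{1/4}/N\le B/4$. Let $\Theta'$ be the centered ball of radius $B/2-a$, and let $F_a(\theta)=\E F(\theta+aU)$ with $U$ uniform in the unit ball. On $\Theta'$ we have $|F_a-F|\le La$, and $F_a$ is $\beta$-smooth with $\beta=CL\sqrt d/a$~\cite{dbw}. The latter holds because $\|\nabla F\|_2\le L$ on $\Theta$, and shifting the law of $aU$ by a distance $t$ changes it by at most $C\sqrt d\,t/a$ in total variation.

We estimate $\nabla F_a(\theta)$ at $\theta\in\Theta'$ in two epochs. The probes have $\rho_0=1/4$, and so consist of $k=2(d+1)$ points.

In the first epoch, draw $M=\lceil\rho^{-2}\rceil$ independent copies $x_1,\dots,x_M$ of $\theta+aU$ and probe at all of them. Call the returned gradients $g_1,\dots,g_M$. At most $4\rho M$ probes contain more than $k/4$ wrong values, and every returned gradient has error at most $2L$. Hence
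\[
\frac1M\sum_j\|\nabla F(x_j)-g_j\|_2^2\le16\rho L^2+\eta^2 .
\]

In the second epoch, draw $p=\lfloor1/(4\rho)\rfloor\ge1/(8\rho)$ independent uniform indices $j_1,\dots,j_p$ from $[M]$, and repeat those probes. This batch has at most $\rho pk\le k/4$ wrong values in total, so every probe in it succeeds. We thus know, to within $\eta$, the vector
\[
G=\frac1M\sum_{j=1}^Mg_j+\frac1p\sum_{l=1}^p\big(\nabla F(x_{j_l})-g_{j_l}\big).
\]
Given the first epoch, $G$ has mean $\frac1M\sum_j\nabla F(x_j)$ and total variance at most $8\rho(16\rho L^2+\eta^2)$. That mean does not involve the adversary. Its expectation is $\nabla F_a(\theta)$, and its total variance is at most $L^2/M\le\rho^2L^2$. For small $\eta$, Lemma~\ref{lem:lan} therefore applies to $-F_a$ on $\Theta'$ with $v=12\rho L$.

Passing from $F_a$ on $\Theta'$ to $F$ on $\Theta$ costs at most $3La$. The expected error is at most
\[
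3La+\frac{4\beta B^2}{N^2}+\frac{36\rho LB}{\sqrt N}+\eta B
\ \le\ C\,LB\Big(\frac{d^{1/4}}{T}+\frac{\rho}{\sqrt T}\Big),
\]
and the largest batch has $Mk=O(d/\rho^2)$ points. \qed

\end{document}
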